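# THE SIGN CONDITION AND THE CRITICAL EXPONENT FOR LAGRANGE MULTIPLIERS IN A PARABOLIC BOUNDARY CONTROL PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract:** Linear boundary control problems for the heat equation with the constraints $0\le u\le c+y$ are known to have bounded Lagrange multipliers if $c\ge0$. For smooth bounded domains in $\mathbb R^N$ and bounded measurable coefficients, we characterize, for each $p\in[1,\infty]$, the feasible data $c\in L^\infty$ for which every objective with bounded weights has a multiplier in $L^p$. If some feasible control is positive almost everywhere, then $c\ge0$ is necessary, even for $p=1$. Without this assumption, certain sign-changing $c$ qualify as well. The answer is the same for all $p>N+1$ and changes at $p=N+1$.

## 1 INTRODUCTION

This paper is concerned with the problem

$$\max\ \int_\Omega\alpha_\Omega\, y(T)\,dx+\int_Q\alpha_Q\, y\,dxdt+\int_\Sigma(\alpha_\Sigma\, y+\alpha_u u)\,d\sigma dt,$$

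where the control $u\in L^\infty(\Sigma)$ and the state $y$ are coupled by

$$y_t-\Delta y+dy=0\ \text{ in }Q,\qquad \partial_\nu y+by=u\ \text{ on }\Sigma,\qquad y(0)=0,\tag{1.1}$$

and have to satisfy

$$0\le u\le c+y\quad\text{a.e. on }\Sigma .$$

Here $\Omega\subset\mathbb R^N$, $N\ge2$, is a bounded connected open set with $C^\infty$ boundary $\Gamma$, $Q=\Omega\times(0,T)$ and $\Sigma=\Gamma\times(0,T)$. The functions $b,c,d$ and the four weights $\alpha$ are bounded and measurable. They may have either sign, and $b,d$ may depend on time.

Bergounioux and Tröltzsch [4, Theorems 3.2 and 5.1] showed that the mixed constraint has a multiplier in $L^\infty(\Sigma)$ for every such objective, provided that $c\ge0$. Their duality method is applied to distributed, semilinear and quadratic problems in [3], [5], [16]. A second line of work obtains regular multipliers from regularity or separation conditions at the optimal solution, see [1], [14], [7], [10]. For the present constraints, separation means $c+\bar y\ge\delta>0$. All these conditions are sufficient ones. If $c$ changes sign, the constraints induce the state constraint $y\ge-c$, and induced constraints are a familiar source of singular multipliers, see Rockafellar and Wets [13]. To our knowledge, it has not been determined for which $c$ the conclusion of [4] holds.

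We answer this question in every $L^p$, without a constraint qualification (Theorem 6.1). The largest feasible control $u_c$ defines a critical time $\tau$. Multipliers in $L^p$ exist for all objectives exactly when a modified sign condition holds after $\tau$ and the zero set of $u_c$ is thick enough before $\tau$. For $p>N+1$, thickness means that $\tau=0$ or that $u_c$ vanishes on a whole time layer ending at $\tau$. For $p\le N+1$ it is a condition of capacity type. The new positive cases satisfy neither Slater's condition nor separation. The main work is the necessity of the sign condition for merely measurable data. The result concerns all objectives simultaneously: a particular objective may have a multiplier although the conditions fail.

For $\beta\in L^\infty(\Sigma)$, let $G_\beta(x,t;\xi,s)$ be the Green's function of (1.1) with $\beta$ in place of $b$, extended by zero for $s\ge t$. We use the following standard properties. It is continuous and strictly positive for $x,\xi\in\bar\Omega$ and $0\le s<t\le T$, and with positive constants $k_i$,

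$$G_\beta(x,t;\xi,s)\le k_1(t-s)^{-N/2}\exp\Big(-k_2\frac{|x-\xi|^2}{t-s}\Big),\tag{1.2}$$

$$G_\beta(x,t;\xi,s)\ge k_3(t-s)^{-N/2}\quad\text{if }|x-\xi|^2\le k_3(t-s).\tag{1.3}$$

The weak solution with boundary datum $f\in L^\infty(\Sigma)$ is continuous on $\bar Q$ and equals $\int_\Sigma G_\beta(x,t;\cdot)f$. In the variables $(\xi,s)$, $G_\beta$ is a weak solution of the homogeneous adjoint problem for $s<t$.

For the Neumann heat kernel, these bounds can be found in [9], [8]. The general case follows by iterating Duhamel's formula in the terms $dy$ and $\beta y$, since the $n$-th term of the series is at most $C^n(t-s)^{n/2}/\sqrt{n!}$ times the Gaussian. This gives continuity, (1.2), and (1.3) for small $t-s$. The weak maximum principle, the reproducing property and connectedness then give strict positivity, and with it (1.3) in general.

We write $\Sigma(s,t)=\Gamma\times(s,t)$, $\langle v,w\rangle=\int_\Sigma vw\,d\sigma dt$ and $v^+=\max\{0,v\}$. The indicator function of a set $E$ is $\chi_E$.

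## 2 COMPARISON AND UNIQUENESS PRINCIPLES

Let $K$ and $R$ be the integral operators on $\Sigma$ with kernels $G_b$ and $\mathcal G:=G_{b-1}$, and let $K^\top,R^\top$ be their transposes. All four are nonnegative. The first two depend only on earlier times, the transposes only on later times.

By (1.2), the integral of either kernel over $\Gamma$, in $x$ or in $\xi$, is at most $C(t-s)^{-1/2}$. Hence the four operators are bounded in every $L^p(\Sigma)$, and

$$\text{their norms in }L^p(\Sigma(s,t))\text{ are at most }C\sqrt{t-s},\qquad 1\le p\le\infty.\tag{2.1}$$

Comparing the two boundary conditions gives $Rz=K(z+Rz)$ and $Ku=R(u-Ku)$. Thus

$$S:=I+R=(I-K)^{-1}.$$

**Lemma 2.1** *Let $L$ be one of the four operators. Let $F:\Sigma\times\mathbb R\to\mathbb R$ be measurable and uniformly Lipschitz in its last argument, with $F(\cdot,0)$ bounded. Then $v=F(\cdot,Lv)$ has exactly one solution in $L^1(\Sigma)$, and this solution is bounded.*

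Proof: As in [4], use the weight $e^{-\gamma t}$, or $e^{\gamma t}$ for the transposes. The weighted norm of $L$ is at most $C\gamma^{-1/2}$ in both $L^1$ and $L^\infty$. For large $\gamma$ the contraction principle applies in both spaces. ∎

The next lemma is an almost everywhere version of Hopf's boundary lemma. Its proof combines a barrier with the argument behind Kato's inequality up to the boundary, cf. [6].

**Lemma 2.2** *Let $f\in L^\infty(\Sigma)$ and $0<s<T$. Suppose that $f\ge0$, $f\not\equiv0$ on $\Sigma(0,s)$, and that $Rf\ge0$ on $\Sigma$. Then $f<0$ a.e. on $\{Rf=0\}\cap\Sigma(s,T)$.*

Proof: Let $Y$ be the solution in $Q$ with Robin coefficient $b-1$ and datum $f$. Then $Y(\cdot,s)>0$ on $\bar\Omega$. Let $\phi_1$ be the first Dirichlet eigenfunction of $-\Delta$, with eigenvalue $\Lambda$, scaled so that $0<\phi_1\le Y(\cdot,s)$ in $\Omega$. The classical Hopf lemma gives $\partial_\nu\phi_1<0$ on $\Gamma$. For $t\ge s$ put

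$$W=e^{-(\Lambda+\|d\|_\infty)(t-s)}\phi_1,\qquad v=Y-W.$$

Then $v_t-\Delta v+dv=(\|d\|_\infty-d)W\ge0$, $v(s)\ge0$, and $v=Rf\ge0$ on the lateral boundary. Hence $v\ge0$. The Neumann datum of $v$ is the bounded function

$$\psi=f-(b-1)Rf-\partial_\nu W.$$

Let $0\le\phi\in C_c^1(\bar\Omega\times(s,T))$ and $\Theta_\varepsilon(r)=\int_0^r(1-\rho/\varepsilon)^+d\rho$. Test the equation for $v$ with $\phi\,\Theta_\varepsilon'(v)$. Since $\Theta_\varepsilon''\le0$, we obtain

$$\int_\Sigma\psi\phi\,\Theta_\varepsilon'(v)\le-\int_Q\Theta_\varepsilon(v)\phi_t+\int_Q\Theta_\varepsilon'(v)\,(\nabla v\cdot\nabla\phi+dv\phi).$$

The right side tends to zero as $\varepsilon\to0$, because $0\le\Theta_\varepsilon(v)\le\varepsilon$ and $\nabla v=0$ a.e. on $\{v=0\}$. The left side tends to $\int_{\{Rf=0\}}\psi\phi$. So $\psi\le0$ a.e. on the set in question, which means $f\le\partial_\nu W<0$ there. ∎

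We also need backward uniqueness for a Robin coefficient with no regularity in time. We obtain it from a Gaussian weight in time, as in Lions and Malgrange [11], together with a trace estimate for spectral clusters.

**Lemma 2.3** *Let $d,\beta$ be bounded and measurable, and let $q\in L^2(0,\ell;H^1(\Omega))\cap C([0,\ell];L^2(\Omega))$ be a weak solution of $q_t-\Delta q+dq=0$, $\partial_\nu q+\beta q=0$. If $q(\ell)=0$, then $q\equiv0$.*

Proof: Let $(e_k)$ be an orthonormal basis of Neumann eigenfunctions, with $-\Delta e_k=\omega_k^2e_k$ and $\omega_k\geq0$. For $j\ge1$, let $\Pi_j$ be the orthogonal projection onto the span of those with $j-1\le\omega_k<j$. Put $\mathcal H=L^2(\Omega)\times L^2(\Gamma)$ and $Jv=(v,v|_\Gamma)$.

We use the following estimate, which goes back to Tataru, see [2, Proposition 2.4]. If $v\in C^2(\bar\Omega)$, $\partial_\nu v=0$ and $0<h\le1$, then

$$\|v\|^2_{L^2(\Gamma)}\le Ch^{-2/3}\big(\|v\|^2+h^{-2}\|v+h^2\Delta v\|^2+\|\nabla(v+h^2\Delta v)\|^2\big),$$

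with $L^2(\Omega)$-norms on the right. Taking $h=1/j$ gives

$$\|J\Pi_j\|^2\le Cj^{2/3}.\tag{2.2}$$

Fix $t_0\in(0,\ell)$ and a smooth function $\vartheta(t)$ that vanishes near $0$ and equals $1$ on $[t_0,\ell]$. For $\gamma\ge1$ set

$$v=e^{\gamma^2t^2/2}\vartheta q,\qquad F=\big(e^{\gamma^2t^2/2}\vartheta'q-dv,\ -\beta v|_\Gamma\big).$$

The Fourier coefficients $v_k$ of $v$ vanish at $0$ and at $\ell$, and

$$v_k'+(\omega_k^2-\gamma^2t)v_k=(F,Je_k)_{\mathcal H}.$$

For fixed $t$, integrate this equation from $0$ if $\omega_k^2\ge\gamma^2t$, and from $\ell$ otherwise. With $m=\gamma\sqrt t$ and $r=|t-s|$, both cases yield

$$v_k(t)=\int_0^\ell\kappa_k(t,s)\,(F(s),Je_k)_{\mathcal H}\,ds,\qquad|\kappa_k(t,s)|\le e^{-|\omega_k^2-m^2|r-\gamma^2r^2/2}.$$

For a.e. $t$, the expansion of $v(t)$ converges in $H^1(\Omega)$. Applying (2.2) to $J\Pi_j$ and to its adjoint, we find

$$\|Jv(t)\|_{\mathcal H}\le C\int_0^\ell\Big(\sum_j j^{2/3}\max_{j-1\le\omega\le j}e^{-|\omega^2-m^2|r}\Big)e^{-\gamma^2r^2/2}\,\|F(s)\|_{\mathcal H}\,ds.$$

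To estimate the sum, let $\rho_j=\operatorname{dist}(m,[j-1,j])$. At most three indices have $\rho_j<1$, and they contribute at most $C\gamma^{2/3}$. For the others,

$$|\omega^2-m^2|\ge\rho_j\max\{\rho_j,j-1\}\ge\rho_j(\rho_j+j)/3,$$

so the $j$-th term is at most $C(r\rho_j)^{-2/3}e^{-r\rho_j^2/3}$. Each interval $[n,n+1)$ with $n\ge1$ contains $\rho_j$ for at most two indices. These terms therefore sum to at most

$$Cr^{-2/3}\int_0^\infty\rho^{-2/3}e^{-r\rho^2/3}d\rho=C'r^{-5/6}.$$

The $L^1(0,\infty)$-norm of $(\gamma^{2/3}+r^{-5/6})e^{-\gamma^2r^2/2}$ is at most $C\gamma^{-1/6}$. Young's inequality now gives, with norms in $L^2(0,\ell;\mathcal H)$,

$$\|Jv\|\le C\gamma^{-1/6}\|F\|\le C'\gamma^{-1/6}\big(\|Jv\|+e^{\gamma^2t_0^2/2}\big).$$

The constants do not depend on $\gamma$, so $\|Jv\|\le e^{\gamma^2t_0^2/2}$ for large $\gamma$. Letting $\gamma\to\infty$ shows that $q=0$ for $t>t_0$. Since $t_0$ was arbitrary, $q\equiv0$. ∎

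**Corollary 2.1** *Let $0\le s_1<s_2<T$ and $X,X'\in\Gamma\times(s_2,T]$. If $\mathcal G(X;\cdot)$ and $\mathcal G(X';\cdot)$ are proportional on $\Sigma(s_1,s_2)$, then $X=X'$.*

Proof: Write $X=(x,t)$ and $X'=(x',t')$, with $t\le t'$. For some $\rho>0$, the function $q=\mathcal G(X;\cdot)-\rho\,\mathcal G(X';\cdot)$ vanishes on $\Sigma(s_1,s_2)$. It solves the homogeneous adjoint problem for $s<t$, so its Neumann datum vanishes there too.

Its extension by zero thus solves $-q_s-\Delta q+dq=0$ in $\mathbb R^N\times(s_1,s_2)$, and is locally of class $L^2(H^2)$ by interior regularity. By unique continuation [15], such a solution with bounded $d$ is zero if it vanishes on $O\times(s_1,s_2)$ for a nonempty open set $O$. Hence $q=0$ for $s_1<s<s_2$. Lemma 2.3, with time reversed, gives $q=0$ for $s_1<s<t$.

Now let $s\uparrow t$. By (1.3), $\mathcal G(X;x,s)\to\infty$. By (1.2), $\mathcal G(X';x,s)$ stays bounded unless $X'=X$. ∎

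## 3 THE LINEAR PROGRAM AND THE CONSTRUCTION OF MULTIPLIERS

By Green's representation and (1.2), the objective equals $\langle a,u\rangle$ for some $a\in L^\infty(\Sigma)$. Every such $a$ occurs, since $\alpha_u$ is arbitrary. The primal and dual programs are

$$(\mathcal P)\quad\max\{\langle a,u\rangle:\ u\in L^\infty(\Sigma),\ 0\le u\le c+Ku\},$$

$$(\mathcal D)\quad\min\{\langle c,\mu\rangle:\ \mu\in L^1(\Sigma),\ \mu\ge0,\ \mu\ge a+K^\top\mu\}.$$

Their slack variables $z=c+Ku-u$ and $\lambda=\mu-K^\top\mu-a$ satisfy

$$\langle c,\mu\rangle-\langle a,u\rangle=\langle\mu,z\rangle+\langle\lambda,u\rangle.\tag{3.1}$$

A function $\mu\in L^1(\Sigma)$ is a *Lagrange multiplier* if, for some feasible $u$,

$$\mu\ge0,\qquad\lambda\ge0,\qquad\mu z=0,\qquad\lambda u=0\quad\text{a.e. on }\Sigma.\tag{3.2}$$

By (3.1), $u$ is then optimal, $\mu$ solves $(\mathcal D)$, and (3.2) holds with the same $\mu$ for every optimal control.

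Put $u_c=Sc$ and $g=-S^\top a$. The map $a\mapsto g$ is an isomorphism of $L^\infty(\Sigma)$, and

$$u=u_c-Sz,\qquad\mu=S^\top\lambda-g.\tag{3.3}$$

So $(\mathcal P)$ is equivalent to maximizing $\langle g,z\rangle$ over

$$Z=\{z\in L^\infty(\Sigma):\ z\ge0,\ z+Rz\le u_c\}.$$

As observed in [4], the problem is feasible if and only if $u_c\ge0$, and it is then solvable by weak compactness. *We assume $u_c\ge0$ from now on.* Define the critical time

$$\tau=\inf\Big\{t\in[0,T):\ \operatorname*{ess\,inf}_{\Sigma(t,T)}u_c>0\Big\},\qquad\inf\emptyset:=T.$$

Let $\Sigma_-=\Sigma(0,\tau)$ and $\Sigma_+=\Sigma(\tau,T)$, with indicator functions $\chi_-$ and $\chi_+$. Note that $u_c>0$ a.e. on $\Sigma_+$.

**Lemma 3.1** *Every $z\in Z$ vanishes a.e. on $\Sigma_-$.*

Proof: Otherwise there are $s<t<\tau$ with $\int_{\Sigma(0,s)}z>0$. The kernel $\mathcal G$ has a positive minimum over time differences of at least $t-s$. Thus $u_c\ge Rz\ge\text{const}>0$ on $\Sigma(t,T)$, contrary to the definition of $\tau$. ∎

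Our two conditions do not involve the objective:

**(A)** $\ c+K(\chi_-u_c)\ge0$ a.e. on $\Sigma_+$.

**(B$_p$)** There is $\eta\in L^p(\Sigma)$ with $\eta\ge0$ and $\eta u_c=0$ a.e. on $\Sigma$, such that $\eta+R^\top\eta\ge1$ a.e. on $\Sigma_-$.

**Theorem 3.1** *Let $1\le p\le\infty$. If (A) and (B$_p$) hold, then every $a\in L^\infty(\Sigma)$ has a multiplier with $\|\mu\|_{L^p}\le C\|a\|_{L^\infty}$, where $C$ is independent of $a$.*

Proof: The function $\tilde c=(I-K)(\chi_+u_c)$ vanishes on $\Sigma_-$ and equals the left side of (A) on $\Sigma_+$. Hence $\tilde c\ge0$. Following [4], let $\tilde\mu$ be the bounded solution of

$$\tilde\mu=(a+K^\top\tilde\mu)^+.\tag{3.4}$$

Then $\tilde\lambda=\tilde\mu-K^\top\tilde\mu-a\ge0$ and $\tilde\lambda\tilde\mu=0$. Since $(I-K^\top)\tilde\mu\le|a|$, we also have $0\le\tilde\mu\le S^\top|a|$.

By Lemma 2.1, there is a bounded solution of

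$$\tilde u=\chi_{\{\tilde\mu>0\}}(\tilde c+K\tilde u)^+.$$

It is nonnegative, so $\tilde c+K\tilde u\ge0$. Therefore $z:=\tilde c+K\tilde u-\tilde u\ge0$, and $\tilde\mu z=\tilde\lambda\tilde u=0$. The identity $Sz+\tilde u=\chi_+u_c$ shows that $z\in Z$ and that $z$ and $\tilde u$ vanish on $\Sigma_-$. The control belonging to $z$ is $u=\chi_-u_c+\tilde u$.

Now put

$$\lambda=\chi_+\tilde\lambda+\|g\|_\infty\,\eta,\qquad\mu=S^\top\lambda-g.$$

On $\Sigma_+$ we have $\eta=0$, so $\lambda=\tilde\lambda$ and $\mu=\tilde\mu$, and (3.2) holds there. On $\Sigma_-$ we have $\mu\ge\|g\|_\infty-g\ge0$, $z=0$ and $\lambda u=\|g\|_\infty\eta u_c=0$. Thus $\mu$ is a multiplier. The bound follows from the formulas for $\lambda$ and $\mu$. ∎

## 4 OBJECTIVES WITHOUT REGULAR MULTIPLIERS

We now show that neither condition can be weakened.

**Lemma 4.1** *If the objective $g=\chi_-$ has a multiplier in $L^p(\Sigma)$, then (B$_p$) holds.*

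Proof: By Lemma 3.1, this objective vanishes on $Z$. Hence $z=0$, $u=u_c$ is optimal. By (3.2) and (3.3), $\eta=\lambda$ has the required properties. ∎

**Theorem 4.1** *If (A) fails, then some $a\in L^\infty(\Sigma)$ has no multiplier in $L^1(\Sigma)$.*

Proof: Suppose that (A) fails and that every $g\in L^\infty(\Sigma)$ has a multiplier. We shall construct a slack $\bar z$ that reaches the constraint $R\bar z\le u_c$, in the essential sense, at a single point away from its own support. That point will provide the contradiction.

We have $\tau<T$, and $(I-K)(\chi_{\Sigma(s,T)}u_c)\to(I-K)(\chi_+u_c)$ in $L^1$ as $s\downarrow\tau$. We can therefore choose $\tau<s_1<s_2<s_3<T$ such that, with $\chi=\chi_{\Sigma(s_3,T)}$,

$$(I-K)(\chi u_c)<0\quad\text{on a set of positive measure.}\tag{4.1}$$

Fix $\delta>0$ with $u_c\ge\delta$ on $\Sigma(s_1,T)$, and put $U=\Sigma(s_1,s_2)$.

*Step 1: Both constraints can be active on a set of positive measure.* Take $g=\chi S^\top1$. If $z\in Z$, then $\chi z\in Z$, so there is an optimal $z$ that vanishes before $s_3$. We claim that

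$$B=\{z=0,\ Rz=u_c\}\cap\Sigma(s_3,T)$$

has positive measure.

Otherwise $z>0$ or $u>0$ at almost every point of $\Sigma(s_3,T)$, so $\lambda\mu=0$ there by (3.2). Since $\lambda-\mu=g-R^\top\lambda$, the function $v=\chi\lambda$ solves

$$v=\chi\,(g-R^\top v)^+.$$

So does $v=\chi$. Lemma 2.1 gives $\lambda=1$, and hence $u=0$, on $\Sigma(s_3,T)$. Then $Sz=\chi u_c$, and $z\ge0$ contradicts (4.1).

*Step 2: Separating the contact from the support of the slack.* Keep this $z$. Let $f=\varepsilon\chi_U$, with $\varepsilon>0$ so small that $\|Sf\|_\infty\le\delta$. For $n\in\mathbb N$, Lemma 2.1 provides a bounded $\zeta_n$ with

$$\zeta_n=z\min\{1,nh_n^+\},\qquad h_n:=R(f-\zeta_n)\in C(\bar\Sigma).$$

We can write $\zeta_n=V_nh_n$ with $0\le V_n\le n\|z\|_\infty$. Thus $h_n$ is the trace of the solution with Robin coefficient $b-1+V_n$ and datum $f$. In particular, $h_n\ge0$.

Along a subsequence, $\zeta_n\to\zeta$ weakly$^*$ in $L^\infty$, with $0\le\zeta\le z$. Then $h_n\to h:=R(f-\zeta)\ge0$ pointwise and boundedly. We have $f-\zeta=f$ before $s_3$, and $f-\zeta=0$ on $B$. By Lemma 2.2, $h>0$ a.e. on $B$. Consequently $\int_Bh_n/u_c$ has a positive limit along the subsequence, and we may fix $n$ with

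$$\operatorname*{ess\,sup}_B\frac{h_n}{u_c}>\frac2{n\delta}.\tag{4.2}$$

Put $z^*=f+z-\zeta_n\ge0$ and $\theta=1+2/(n\delta)$. Then $Rz^*=Rz+h_n$. The subsets

$$D=\bar U\cup\{t\ge s_3,\ h_n\le1/n\},\qquad E=\{t\ge s_3,\ h_n\ge2/n\}$$

of $\bar\Sigma$ are compact and disjoint, and $z^*=0$ a.e. outside $D$. Moreover,

$$Sz^*\le\theta u_c\quad\text{a.e. on }\Sigma(s_1,T)\setminus E.\tag{4.3}$$

Indeed, before $s_3$ we have $Sz^*=Sf\le\delta$. After $s_3$ and outside $E$, we have $Sz^*\le Sz+h_n\le u_c+2/n$.

On $B$, the quotient $Rz^*/u_c$ equals $1+h_n/u_c$. By (4.2) it exceeds $\theta$ on a set of positive measure, and by (4.3) almost all of this set lies in $E$. Hence $E$ has positive measure, and

$$\operatorname*{ess\,sup}_E\,Rz^*/u_c>\theta.\tag{4.4}$$

*Step 3: Reducing the contact to one point.* Let $\mathcal C$ be the support of the image of the measure $d\sigma dt|_E$ under $X\mapsto(X,1/u_c(X))$. This is a nonempty compact subset of $E\times(0,\infty)$, and it contains $(X,1/u_c(X))$ for a.e. $X\in E$. For continuous $v$,

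$$\operatorname*{ess\,sup}_E\,v/u_c=\max_{(X,r)\in\mathcal C}r\,v(X).\tag{4.5}$$

For $\phi\in C(\bar U)$, extended by zero, define

$$\Phi(\phi)=\max_{(X,r)\in\mathcal C}r\,\big(R(z^*+\phi)\big)(X).$$

By Mazur's theorem [12], a continuous convex function on a separable Banach space is Gâteaux differentiable on a dense set. In view of (4.4), $\Phi$ has a point of differentiability $\phi$ with

$$\|\phi\|_\infty<\varepsilon,\qquad\Phi(\phi)>\theta+\|S\phi\|_\infty/\delta.\tag{4.6}$$

For every maximizing pair $(X,r)$, the function $r\,\mathcal G(X;\cdot)|_U$ represents a subgradient of $\Phi$ at $\phi$. The subgradient is unique. By Corollary 2.1, all maximizing pairs therefore have the same first component $X_0$. Let $(X_0,r_0)$ be one of them, and put

$$\bar z=(z^*+\phi)/\Phi(\phi).$$

Then $\bar z\ge0$, $\bar z=0$ outside $D$, and $S\bar z=0$ before $s_1$. By (4.3) and (4.6), $S\bar z<u_c$ a.e. on $\Sigma(s_1,T)\setminus E$. For a.e. $X\in E$, the pair $(X,1/u_c(X))$ belongs to $\mathcal C$ and is not maximizing, so $S\bar z=R\bar z<u_c$ there as well. Thus $\bar z\in Z$, and

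$$\bar u=u_c-S\bar z>0\quad\text{a.e. on }\Sigma(s_1,T).\tag{4.7}$$

*Step 4: The objective.* Let $\bar g=r_0\chi_D\,\mathcal G(X_0;\cdot)$. This function is positive on $U$. It is bounded by (1.2), because $X_0$ has positive distance from $D$. For every $v\in Z$, (4.5) gives

$$\langle\bar g,v\rangle\le r_0(Rv)(X_0)\le1=r_0(R\bar z)(X_0)=\langle\bar g,\bar z\rangle.$$

So $\bar z$ is optimal for $\bar g$. For a multiplier of this objective, (3.2) and (4.7) force $\lambda=0$ on $\Sigma(s_1,T)$. Then (3.3) yields $\mu=-\bar g<0$ on $U$, a contradiction. ∎

**Remark 4.1** Theorem 4.1 is false for general positive Volterra operators. On $(0,2)$, take $(Ku)(t)=y(t)=\int_0^tu$, with $c=1$ on $(0,1)$ and $c=-1$ on $(1,2)$. Then $u_c\ge e-2>0$, so $\tau=0$ and (A) fails.

A control that is feasible on $(0,1)$ can be continued if and only if $y(1)\ge1$. The best continuation contributes $(y(1)-1)\int_1^2\tilde\mu$, with $\tilde\mu$ from (3.4). The scalar constraint $y(1)\ge1$ can be satisfied strictly, so it has a multiplier $m\ge0$. If $m>0$, then $\bar y(1)=1$, and both pointwise constraints are active on all of $(1,2)$. Add to $\tilde\mu$ on $(1,2)$ the multiple of $e^{-t}$ with integral $m$, and then solve (3.4) on $(0,1)$. This gives a bounded multiplier for every bounded $a$.

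## 5 THE CRITICAL EXPONENT

For large $p$, condition (B$_p$) reduces to the following one:

**(C)** Either $\tau=0$, or $u_c=0$ a.e. on $\Sigma(\tau-\varepsilon,\tau)$ for some $\varepsilon\in(0,\tau)$.

**Theorem 5.1** *For $N+1<p\le\infty$, the conditions (B$_p$) and (C) are equivalent.*

Proof: Both hold if $\tau=0$, so let $\tau>0$. A function $\eta$ as in (B$_p$) vanishes on $\Sigma_+$. Hölder's inequality and (1.2) give

$$(R^\top\eta)(\xi,s)\le C(\tau-s)^{\frac12\left(1-\frac{N+1}p\right)}\|\eta\|_{L^p},\qquad s<\tau.$$

The right side is less than $1$ on some layer $\Sigma(\tau-\varepsilon,\tau)$. There $\eta>0$, and hence $u_c=0$, almost everywhere.

Conversely, assume (C) and put $\eta=M\chi_{\Sigma(\tau-\varepsilon,\tau)}$. The kernel $\mathcal G$ has a positive minimum over time differences of at least $\varepsilon/2$. Thus $R^\top\eta\ge1$ on $\Sigma(0,\tau-\varepsilon)$ for large $M\ge1$, and (B$_\infty$) holds. ∎

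Below this exponent, the conditions do depend on $p$.

**Theorem 5.2** *Let $\mathcal I$ be one of the sets $[1,\infty]$, $[1,N+1]$, or $[1,p_0)$ with $2\le p_0\le N+1$. There is a feasible $c\in L^\infty(\Sigma)$, negative on a set of positive measure, which satisfies (A), and which satisfies (B$_p$) exactly for $p\in\mathcal I$.*

Proof: Fix $\tau\in(0,T)$ and $x_0\in\Gamma$. We shall choose $F\subset\Sigma_-$ of positive measure, such that $\Sigma_-\setminus F$ meets every layer $\Sigma(\tau-\varepsilon,\tau)$ in positive measure. Put

$$c=\chi_F-K\chi_F+\chi_+,\qquad\text{so that}\quad u_c=\chi_F+S\chi_+.$$

The critical time is then $\tau$, and the left side of (A) equals $1$. Moreover, $c<0$ on the part of $\Sigma_-\setminus F$ near $\tau$.

(a) For $\mathcal I=[1,\infty]$, take $F=\Sigma(0,\tau/2)$ and apply Theorem 5.1.

(b) For $\mathcal I=[1,N+1]$, take $0<t_0<t_1<\dots$ with $t_k\to\tau$, and put $t_k'=(t_k+t_{k+1})/2$. By (1.3), the function $\mathcal G(\cdot\,;x_0,t_k)$ is not in $L^{(N+1)/N}(\Sigma(t_k,t_k'))$. Hence, for $k\ge1$, there is a bounded $\eta_k\ge0$ with compact support in $\Sigma(t_k,t_k')$ such that

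$$\|\eta_k\|_{L^{N+1}}\le2^{-k},\qquad(R^\top\eta_k)(x_0,t_k)>1.$$

By continuity, $R^\top\eta_k>1$ on a nonempty open set $F_k\subset\Sigma(t_{k-1}',t_k)$. Let $F=\bigcup F_k$. Then $\eta=\chi_{\Sigma_-\setminus F}+\sum\eta_k$ verifies (B$_{N+1}$), whereas (C) fails.

(c) For $\mathcal I=[1,p_0)$, let $r_k=2^{-k}$ and $\rho_k=r_k^{(p_0-2)/(N-1)}\ge r_k$, for all sufficiently large $k$. Define

$$F_k=\{x\in\Gamma:|x-x_0|<\rho_k\}\times(\tau-4r_k^2,\tau-3r_k^2),$$

$$F_k'=\{x\in\Gamma:|x-x_0|<2\rho_k\}\times(\tau-2r_k^2,\tau-r_k^2),$$

and $F=\bigcup F_k$. The sets $F_k,F'_k$ are pairwise disjoint and have measures comparable to $r_k^{p_0}$. By (1.3), $R^\top\chi_{F_k'}\ge\kappa r_k$ on $F_k$, with $\kappa>0$ independent of $k$. Therefore

$$\eta=\chi_{\Sigma_-\setminus F}+\sum_k(\kappa r_k)^{-1}\chi_{F_k'}$$

verifies (B$_p$) for every $p<p_0$.

A function $\eta$ verifying (B$_{p_0}$) would vanish on $F\cup\Sigma_+$. Then $R^\top\eta\ge1$ on $F_k$, and (2.1) would give

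$$|F_k|^{1/p_0}\le Cr_k\|\eta\|_{L^{p_0}(\Sigma(\tau-4r_k^2,\tau))}=o(r_k).$$

This is impossible. ∎

## 6 THE OPTIMALITY SYSTEM

To return to the control problem, associate with $\mu\in L^1(\Sigma)$ the adjoint state $\varphi$, defined through the Green's function by

$$-\varphi_t-\Delta\varphi+d\varphi=\alpha_Q,\qquad\partial_\nu\varphi+b\varphi=\alpha_\Sigma+\mu,\qquad\varphi(T)=\alpha_\Omega.\tag{6.1}$$

On $\Sigma$ we have $\alpha_u+\varphi=a+K^\top\mu$. For an optimal pair $(\bar y,\bar u)$, the conditions (3.2) therefore read

$$\mu\ge0,\quad\mu\ge\alpha_u+\varphi,\quad\mu\,(c+\bar y-\bar u)=0,\quad(\mu-\alpha_u-\varphi)\,\bar u=0\quad\text{a.e. on }\Sigma.\tag{6.2}$$

We call $c$ *$p$-regular* if, for every choice of the bounded weights $\alpha$, the system (6.1), (6.2) has a solution $\mu\in L^p(\Sigma)$. In these terms, the theorem of [4] states that every $c\ge0$ is $\infty$-regular. The preceding sections combine to the main result.

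**Theorem 6.1** *Under the assumptions of Section 1, suppose that a feasible control exists, and let $1\le p\le\infty$.*

*(i) The datum $c$ is $p$-regular if and only if (A) and (B$_p$) hold. The multiplier can then be chosen with $\|\mu\|_{L^p}\le C\|a\|_{L^\infty}$.*

*(ii) For $p>N+1$, $c$ is $p$-regular if and only if (A) and (C) hold, and it is then $\infty$-regular. There are $(N+1)$-regular data that are not $p$-regular for any $p>N+1$.*

*(iii) Every $c\ge0$ satisfies (A) and (C). So do certain $c$ that are negative on a set of positive measure.*

*(iv) Suppose that some feasible control is positive a.e., as is the case under Slater's condition. Then $c$ is $p$-regular if and only if $c\ge0$. In particular, if such a $c$ is negative on a set of positive measure, then some objective with bounded weights has no integrable multiplier.*

Proof: Part (i) consists of Theorem 3.1, Lemma 4.1 and Theorem 4.1. Part (ii) follows from (i) and Theorems 5.1 and 5.2.

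For (iii), let $c\ge0$, and let $t_*\in[0,T]$ be the largest time such that $c=0$ a.e. on $\Sigma(0,t_*)$. Then $u_c=c+Rc$ vanishes on this set. By the positivity of $\mathcal G$, it is bounded away from zero on $\Sigma(t,T)$ for each $t\in(t_*,T)$. Hence $\tau=t_*$, and (A) and (C) hold. The second assertion is example (a) in the proof of Theorem 5.2.

In (iv), sufficiency follows from (ii) and (iii). For necessity, note that $u_c>0$ a.e., since $u_c$ dominates every feasible control. The only candidate in (B$_p$) is then $\eta=0$, which forces $\tau=0$. For $\tau=0$, condition (A) is $c\ge0$. ∎
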